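# A counterexample and a short proof of a corrected convergence theorem for an interior point filter method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira, Costa and Fernandes solve the reduced problems of semi-infinite programming by an interior point filter method. Their main theorem asserts that all limit points are feasible and complementary, and that at least one is a KKT point. We prove the first assertion, at full strength, in a few lines. We show that the second is false under the stated assumptions. We then give a short proof that *every* limit point is a KKT point under three further conditions: the steps eventually follow the Newton directions and obey the switching rule, the Hessians are asymptotically exact along these directions, and the limit points are strictly complementary. None of the three can simply be omitted. The proof needs no lower bound on the step sizes.

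**Keywords:** interior point; filter method; global convergence; strict complementarity; semi-infinite programming

**AMS Subject Classifications:** 90C30; 90C34; 90C51

## 1. Introduction

A short convergence analysis is given for the interior point filter method of Pereira, Costa and Fernandes [9]. The method was designed for the semi-infinite problem

$$\min f(x)\quad\text{subject to}\quad g(x,t)\le 0\ \text{ for all } t\in T. \tag{P}$$

A local reduction replaces (P) by a problem with finitely many constraints, to which a primal–dual Newton iteration is applied. The filter monitors two quantities: the error $\theta$ in feasibility and complementarity, and the squared norm $\theta_o$ of the gradient of the Lagrangian. The main result of [9], Theorem 4.26, claims that

$$\text{(a)}\ \lim_{i\to\infty}\theta^i=0,\qquad\qquad \text{(b)}\ \liminf_{i\to\infty}\theta_o^i=0. \tag{1}$$

Filters are due to Fletcher and Leyffer [4]. The proof of (1) in [9] passes through sixteen intermediate results, modelled on Wächter and Biegler [13] and partly on Ulbrich, Ulbrich and Vicente [11]. It estimates which step sizes pass each acceptance test, and it treats finitely and infinitely many filter updates separately. The scheme of [13] remains in use, for instance in [14], and we know of no other proof of (1). Stationarity of all limit points is obtained for a different filter method in [5].

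Our results are the following.

* Assertion (a) follows from boundedness and the filter rules alone (Theorem 3.4).
* Assertion (b) cannot be proved as stated, because it is false. It fails for a quadratic program in two variables, with exact Hessians and the parameter values of [9] (Proposition 4.1).
* Under the additional conditions (C1)–(C3) of Section 3, on the steps, the Hessians and strict complementarity, the stronger conclusion $\theta_o^i\to0$ holds (Theorem 3.6). If any one of them is deleted, even (b) can fail.

The simplification comes from using (a) to control the step sizes $\alpha^i$. Near strictly complementary points, a step removes at most a fraction $O(\alpha^i)$ of the complementarity error, so (a) forces $\sum\alpha^i=\infty$. Moreover, every step reduces $\theta_o$ in proportion to $\alpha^i$, up to a negligible error. Short steps do so by Taylor's formula, and long ones because they trigger the Armijo test. We therefore never have to show that a trial step is accepted.

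Linking the decrease of complementarity to that of the other residuals is a familiar idea for infeasible interior point methods [2,6,7], where the link is imposed by design. Our only lemma is essentially the classical nonsingularity argument for the KKT matrix [3], and we prove it in full. Earlier examples of convergence to nonstationary points appear in [1,8,12]. Ours shares with [12] the mechanism of a linearized equation that is incompatible with the bounds.

Section 2 recalls the method and Section 3 contains the convergence proof. Section 4 gives the counterexamples and conclusions. Two supplementary proofs, neither needed for Theorem 3.6, are in the Appendix.

## 2. The interior point filter method

With slack variables $w$, the reduced problem is

$$\min f(x)\quad\text{subject to}\quad g(x)+w=0,\quad w\ge0, \tag{2}$$

where $x\in\mathbb R^n$ and $g$ has $p\ge1$ components. Let $y$ be the multiplier vector, $u=(x,w,y)$, $W=\operatorname{diag}(w)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. Write $A=\nabla g(x)\in\mathbb R^{n\times p}$ and let $H$ be the Hessian of the Lagrangian. With Euclidean norms, put

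$$\sigma=\nabla f(x)+Ay,\qquad \rho=g(x)+w,\qquad \theta=\|\rho\|+\|WYe\|,\qquad \theta_o=\|\sigma\|^2 .$$

A point with $w,y\ge0$ is a KKT point exactly when $\theta=\theta_o=0$. A superscript $i$ denotes evaluation at the iterate $u^i$. All iterates have $w^i,y^i>0$.

Fix parameters $\delta_c,\tau,\gamma_1,\gamma_2\in(0,1)$, $\eta\in(0,\frac12)$, $r>1$ and $\delta>0$. The direction $\Delta^i=(\Delta x^i,\Delta w^i,\Delta y^i)$ solves

$$\begin{bmatrix}B^i&0&A^i\\0&Y^i&W^i\\(A^i)^T&I&0\end{bmatrix}\Delta^i=-\begin{bmatrix}\sigma^i\\W^iY^ie-\hat\mu^ie\\\rho^i\end{bmatrix},\qquad \hat\mu^i=\delta_c\frac{(w^i)^Ty^i}{p}, \tag{3}$$

where $B^i$ is $H^i$ or an approximation of it. Let $u^i(\alpha)=u^i+\alpha\Delta^i$. The largest $\alpha\in(0,1]$ with $w^i(\alpha)\ge(1-\tau)w^i$ and $y^i(\alpha)\ge(1-\tau)y^i$ is denoted by $\alpha^i_{\max}$.

### 2.1. The filter line search

Let $m_1^i$ and $m_2^i$ be the derivatives at $u^i$, along $\Delta^i$, of the barrier function $\varphi_i=f(x)-\hat\mu^i\sum_l\ln w_l$ and of $\theta_o$. The switching, Armijo and acceptance conditions on a step size $\alpha$ are

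$$\min\{-\alpha m_1^i,\,-\alpha m_2^i\}>\delta(\theta^i)^r, \tag{SC}$$

$$\varphi_i(u^i(\alpha))\le\varphi_i(u^i)+\eta\alpha m_1^i\quad\text{and}\quad\theta_o(u^i(\alpha))\le\theta_o^i+\eta\alpha m_2^i, \tag{A}$$

$$\theta(u^i(\alpha))\le(1-\gamma_1)\theta^i\quad\text{or}\quad\theta_o(u^i(\alpha))\le\theta_o^i-\gamma_2\theta^i. \tag{AC}$$

The filter is a set of forbidden pairs $(\theta,\theta_o)$, initially contained in $\{\theta\ge\theta^{\max}\}$ for some $\theta^{\max}>0$. *Augmenting* it at iteration $i$ means adding the region

$$\{(\theta,\theta_o):\ \theta\ge(1-\gamma_1)\theta^i,\ \ \theta_o\ge\theta_o^i-\gamma_2\theta^i\}. \tag{4}$$

**Algorithm 2.1** (iteration $i$ of [9, Algorithm 4.1])

1. Solve (3). Try $\alpha=\alpha^i_{\max},\alpha^i_{\max}/2,\dots$ as long as $\alpha\ge\alpha_{\min}$, where $\alpha_{\min}>0$ is a given threshold.
2. Reject a trial point whose pair is in the filter. Otherwise, accept it if (SC) and (A) hold, and keep the filter unchanged. Failing that, accept it if (AC) holds, and augment the filter.
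3. If no trial point is accepted, obtain from a restoration phase a point $u^{i+1}$ whose pair is outside the filter, and augment the filter.

The restoration phase described in [9] also moves along $\Delta^i$. It applies Armijo tests to $\frac12\|\rho\|^2$ and $\frac12\|WYe-\hat\mu^ie\|^2$.

The text of [9, Section 4.1] contains one more requirement, with a constant $\theta^{\min}>0$.

> **Switching rule.** If $\theta^i\le\theta^{\min}$, a step that satisfies (SC) is taken only if it satisfies (A).

The listing in [9] omits this rule. Theorem 3.4 and Proposition 4.1 hold with or without it.

## 3. Global convergence

As in [9], the algorithm is supposed to generate an infinite sequence. The following are Assumptions 4.3–4.7 of [9], regrouped.

**Assumption 3.1.** *On an open set containing all segments $[u^i,u^i(\alpha^i_{\max})]$, the functions $f,g,\rho,\sigma$ and their first derivatives exist and are bounded and Lipschitz continuous.*

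**Assumption 3.2.** *The sequences $\{u^i\}$ and $\{B^i\}$ are bounded.*

**Assumption 3.3.** *Let $A_E^i$ consist of the columns of $A^i$ belonging to the set $E$ of active constraints, and let $N^i=B^i+A^i(W^i)^{-1}Y^i(A^i)^T$. For some $c>0$,*

$$\|A^i_Ez\|\ge c\|z\|\ \text{ for all } z,\qquad v^TN^iv\ge c\|v\|^2\ \text{ whenever }(A_E^i)^Tv=0.$$

Activity at an interior iterate is not defined in [9]. We understand Assumption 3.3 to hold on a tail of each convergent subsequence, with $E=\{l:\bar w_l=0\}$ the active set of its limit $\bar u$. The counterexample in Proposition 4.1 satisfies the assumption for every choice of $E$. The functions in Assumption 3.1 extend to limit points by continuity.

For optimality we need three more conditions.

* **(C1)** For all large $i$, restoration steps included, $u^{i+1}=u^i(\alpha^i)$ for some $\alpha^i\in(0,\alpha^i_{\max}]$ that obeys the switching rule.
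* **(C2)** $(H^i-B^i)\Delta x^i\to0$.
* **(C3)** Every limit point satisfies $\bar w+\bar y>0$.

These are not hypotheses of [9, Theorem 4.26], but each has a counterpart in its proof. Lemma 4.25 there asserts that only Armijo steps occur at late iterates with $\theta_o$ bounded away from zero. Equation (44) there uses $B^i=H^i$, which implies (C2). Theorem 4.12 there asserts that the slacks stay bounded away from zero, which would imply (C3). Unlike that assertion, (C3) allows constraints to be active in the limit.

### 3.1. Feasibility and complementarity

**Theorem 3.4.** *If the pairs $(\theta^i,\theta_o^i)$ are bounded, in particular under Assumptions 3.1 and 3.2, then $\theta^i\to0$. This holds for any restoration phase in Step 3.*

*Proof.* Suppose that $h=\limsup\theta^i>0$. Choose a subsequence $J$ along which $(\theta^j,\theta_o^j)\to(h,q)$. Choose $i_0$ so that $(1-\gamma_1)\theta^i<h$ for all $i\ge i_0$.

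If iteration $i\ge i_0$ augments the filter, then all large $j\in J$ have $\theta^j>(1-\gamma_1)\theta^i$ and a pair outside (4). Letting $j\to\infty$ gives

$$\theta_o^i\ge q+\gamma_2\theta^i. \tag{5}$$

If iteration $i$ does not augment the filter, then (SC) and (A) give

$$\theta_o^i\ge\theta_o^{i+1}+\eta\delta(\theta^i)^r. \tag{6}$$

Hence $\theta_o^i\ge q$ for all $i\ge i_0$. Indeed, from index $i$ onwards, $\theta_o$ decreases either until it reaches an index where (5) applies, or forever, in which case its limit is $q$. Inserting $\theta_o^{i+1}\ge q$ into (6) and combining with (5), we get

$$\theta_o^i\ge q+\min\{\gamma_2\theta^i,\ \eta\delta(\theta^i)^r\}\qquad\text{for all } i\ge i_0.$$

Passing to the limit along $J$ gives $q>q$, a contradiction. ∎

### 3.2. Optimality

We first identify the limits of the search directions.

**Lemma 3.5.** *Suppose Assumptions 3.1–3.3 and (C3) hold. Every subsequence has a further subsequence along which $\sigma^i\to\bar\sigma$, $\Delta^i\to d=(d_x,d_w,d_y)$ and*

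$$\nabla f(x^i)^T\Delta x^i\to\bar\sigma^Td_x\le-c\|d_x\|^2.$$

*In particular, $\{\Delta^i\}$ is bounded.*

*Proof.* Pass to a subsequence along which $u^i,B^i,A^i,\sigma^i$ converge, and mark the limits with bars. By Theorem 3.4 and (C3), $\bar y_l=0<\bar w_l$ for $l\notin E$ and $\bar w_l=0<\bar y_l$ for $l\in E$.

The matrix $\bar A_E$ has full column rank. So any $v\in\ker\bar A_E^T$ is the limit of its orthogonal projections $v^i$ onto $\ker(A^i_E)^T$. Assumption 3.3 gives

$$c\|v^i\|^2\le (v^i)^TB^iv^i+\sum_{l\notin E}\frac{y^i_l}{w^i_l}\big(\nabla g_l(x^i)^Tv^i\big)^2 .$$

The sum tends to zero, and therefore $v^T\bar Bv\ge c\|v\|^2$.

Let $M$ be the limit of the matrices in (3), and suppose that $Md=(-s,0,0)$. By the second block, $d_w$ vanishes on $E$ and $d_y$ vanishes off $E$. The third block then gives $\bar A_E^Td_x=0$. Multiplying the first block by $d_x^T$ yields

$$s^Td_x=-d_x^T\bar Bd_x\le-c\|d_x\|^2. \tag{7}$$

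For $s=0$ we obtain in turn $d_x=0$, $d_w=0$ and, by the rank of $\bar A_E$, $d_y=0$. Thus $M$ is nonsingular.

The right-hand sides of (3) tend to $(-\bar\sigma,0,0)$. Hence $\Delta^i$ converges to a vector $d$ satisfying (7) with $s=\bar\sigma$. Finally, $\nabla f(x^i)\to\bar\sigma-\bar A_E\bar y_E$ and $\bar A_E^Td_x=0$, which gives the stated limit. ∎

We can now prove the corrected form of (1).

**Theorem 3.6.** *Under Assumptions 3.1–3.3, $\theta^i\to0$. If (C1)–(C3) also hold, then $\theta_o^i\to0$, so every limit point of $\{u^i\}$ is a KKT point of (2).*

*Proof.* The first statement is contained in Theorem 3.4, and it gives $\hat\mu^i\to0$. Assume (C1)–(C3). Below, $i$ is large and the symbols $o$ and $O$ refer to $i\to\infty$.

*Step 1: the step sizes are not summable.* The second block of (3) reads

$$\frac{\Delta w^i_l}{w^i_l}+\frac{\Delta y^i_l}{y^i_l}=\frac{\hat\mu^i}{w^i_ly^i_l}-1\ge-1 .$$

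By (C3) and compactness, $\max\{w_l^i,y_l^i\}$ is bounded away from zero. Since $\Delta^i$ is bounded, the quotient on the left with the larger denominator is bounded in absolute value. So both quotients are bounded below: for some $C>0$,

$$\Delta w^i_l\ge-Cw^i_l,\qquad\Delta y^i_l\ge-Cy^i_l. \tag{8}$$

If $\sum\alpha^i<\infty$, then eventually $C\alpha^i<1$ and

$$w_l^{i+1}y_l^{i+1}\ge(1-C\alpha^i)^2\,w_l^iy_l^i .$$

The infinite product of these factors is positive, contradicting $\theta^i\to0$. Hence $\sum\alpha^i=\infty$.

*Step 2: every step satisfies*

$$\theta_o^{i+1}\le(1-2\eta\alpha^i)\theta_o^i+o(\alpha^i). \tag{9}$$

By (3) and (C2), the derivative of $\sigma$ at $u^i$ along $\Delta^i$ is $H^i\Delta x^i+A^i\Delta y^i=-\sigma^i+o(1)$. Together with (8), this gives

$$m_1^i\le\nabla f(x^i)^T\Delta x^i+pC\hat\mu^i,\qquad m_2^i=-2\theta_o^i+o(1). \tag{10}$$

Thus (9) holds on the iterations where $\alpha^i$ satisfies (A). Let $K$ be the set of remaining iterations. We may suppose that it is infinite.

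We claim that $\alpha^i\Delta x^i\to0$ along $K$. Otherwise there is a subsequence of $K$ as in Lemma 3.5 with $\alpha^i\to\bar\alpha>0$ and $d_x\ne0$. Then $\bar\sigma^Td_x<0$, and in particular $\bar\sigma\ne0$. By (10), both $\alpha^im_1^i$ and $\alpha^im_2^i$ are eventually below a negative constant on this subsequence. As $\theta^i\to0$, (SC) eventually holds and the switching rule enforces (A). This contradicts $i\in K$.

On the segment $[u^i,u^{i+1}]$, the matrix $H$ varies by $O(\alpha^i)$. The matrix $A$, which depends only on $x$, varies by $O(\alpha^i\|\Delta x^i\|)$. Integrating the derivative $H\Delta x^i+A\Delta y^i$ over the segment therefore gives, along $K$,

$$\sigma^{i+1}=\sigma^i+\alpha^i\Big(-\sigma^i+o(1)+O(\alpha^i\|\Delta x^i\|)\Big)=(1-\alpha^i)\sigma^i+o(\alpha^i).$$

Since $\sigma^i$ is bounded and $(1-\alpha^i)^2\le1-2\eta\alpha^i$, inequality (9) follows.

*Step 3: conclusion.* We finish with a standard argument for such recursions (see [10]). Given $\varepsilon>0$, inequality (9) shows that for all large $i$

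$$\theta_o^{i+1}-\varepsilon\le(1-2\eta\alpha^i)(\theta_o^i-\varepsilon).$$

The factors $1-2\eta\alpha^i$ are positive, and their product tends to zero by Step 1. Hence $\limsup\theta_o^i\le\varepsilon$. ∎

**Remark 3.7.** An arbitrary restoration phase can be allowed in the setting in which the proof in [9] operates. Suppose Assumptions 3.1–3.3 hold, $B^i=H^i$, the slacks are bounded away from zero, and the backtracking obeys the switching rule. Replace $\alpha_{\min}$ by thresholds $\alpha^i_{\min}=o(\theta^i)$, in the spirit of [13]. Then (1) holds for any restoration phase that returns a point with $w,y>0$ whose pair is outside the augmented filter. The Appendix deduces this from Theorem 3.6.

## 4. Counterexamples and conclusions

We use the parameter values of [9, Section 7]:

$$\tau=0.95,\quad\delta_c=0.1,\quad\eta=10^{-4},\quad\delta=1,\quad r=1.1,\quad\gamma_1=\gamma_2=10^{-5},\quad\theta^{\min}=10^{-4},\quad\theta^{\max}=10^4 .$$

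**Proposition 4.1.** *Consider (2) with*

$$f(x)=\tfrac12(1+x_1+x_2)^2+x_1x_2,\qquad g(x)=-x,\qquad B^i=H^i,$$

*and start from $x^0=w^0=(0.001,\,0.006)$, $y^0=(0.006,\,0.001)$. For every $\alpha_{\min}>0$, the sequence $u^{i+1}=u^i(\alpha^i_{\max})$ is a run of Algorithm 2.1, with or without the switching rule. It satisfies Assumptions 3.1–3.3, (C1) and (C2), and $N^i$ is uniformly positive definite on all of $\mathbb R^2$. Nevertheless,*

$$u^i\to0\qquad\text{and}\qquad\theta_o^i\to2 .$$

*With thresholds $\alpha^i_{\min}\le\theta^i$ in place of $\alpha_{\min}$, the same run occurs without any restoration.*

The verification is in the Appendix. The problem is (P) with $g(x,t)=-(1-t)x_1-tx_2$ and $T=[0,1]$, written with its two endpoint constraints. Its only KKT point is $x=w=0$, $y=e$. So the primal iterates approach the minimizer, but the multipliers converge to the wrong value.

The example refutes assertion (b) of (1). The proof in [9] relies on positive lower bounds for the slacks and for $\alpha^i_{\max}$. These are carried over from [13], where the barrier parameter is fixed, and both fail here.

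**Example 4.2.** Conditions (C1) and (C2) cannot be deleted either. Take $n=1$, $g\equiv-e$, $x^0=1$ and $w^0=y^0=e$. Then $\Delta w^i=0$, $\Delta y^i=-0.9y^i$, $\Delta x^i=-f'(x^i)/B^i$ and $\alpha^i_{\max}=1$. A full step divides $\theta$ by ten, so it passes the filter and satisfies (AC). In both cases below, $\Delta x^i=-2x^i$ at $x^i=\pm1$.

1. Let $f(x)=\sqrt{1+x^2}$ and $B^i=H^i$. Without the switching rule, every full step is accepted and $\theta^i_o=\frac12$ for all $i$. Only (C1) fails.
2. Let $f(x)=\ln(1+x^2)$ and $B^i=\frac12$. Since $f''(\pm1)=0$, we have $m_2^i=0$ and (SC) never holds. Every full step is accepted, even under the switching rule, and $\theta_o^i=1$ for all $i$. Only (C2) fails.

In both cases no constraint is active and $N^i=B^i$ is a positive constant, so Assumptions 3.1–3.3 hold.

In conclusion, the feasibility and complementarity assertion of [9] holds as stated, whereas its optimality assertion needs further hypotheses. Under (C1)–(C3), the latter follows, with a full limit in place of the lower limit, from inequality (9) and the divergence of $\sum\alpha^i$. For a run that satisfies Assumptions 3.1–3.3 and (C1) and uses exact Hessians, failure is thus possible only if a slack and its multiplier vanish together at a limit point.

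## Appendix

### Proof of Remark 3.7

We use the step size argument of [13]. Theorem 3.4 gives $\theta^i\to0$. Suppose that $\liminf\theta_o^i>0$. Conditions (C2) and (C3) hold, and neither Lemma 3.5 nor (8) and (10) depend on (C1).

Since $E=\varnothing$, every limit in Lemma 3.5 has $d_y=0$ and $\bar Bd_x=-\bar\sigma\ne0$. By (10), $m_1^i$ and $m_2^i$ are therefore eventually below a negative constant. By (8), $\alpha^i_{\max}\ge\min\{1,\tau/C\}$.

Uniformly in $i$ and $\alpha\le\alpha_{\max}^i$, the linear models of $\varphi_i$ and $\theta_o$ have error $O(\alpha^2)$. Since $\|\hat\mu^ie\|\le\delta_c\|W^iY^ie\|$, system (3) also gives

$$\theta(u^i(\alpha))\le\big(1-(1-\delta_c)\alpha\big)\theta^i+O(\alpha^2).$$

Recall that $r>1$. It follows that for some $\kappa>0$ and all large $i$, every $\alpha\in[\kappa\theta^i,2\kappa\theta^i]$ lies in $[\alpha^i_{\min},\alpha^i_{\max}]$, satisfies (SC) and (A), and strictly lowers both $\theta$ and $\theta_o$. Such a step passes the filter, because $\theta^i<\theta^{\max}$ and the current pair is not interior to any region (4) added earlier.

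Halving cannot skip this interval, so restoration occurs only finitely often. Then (C1) holds, and Theorem 3.6 gives a contradiction. ∎

### Proof of Proposition 4.1

*One step.* Suppose that $w=x>0$ and $y=(x_2,x_1)$. Let $a$ and $b$ be the smaller and larger components of $x$, and put $k=b/a$, $s=a+b$ and $P=ab$. Suppose also that $5\le k\le7$ and $b\le0.006$. All of this holds at $u^0$. Then

$$\rho=0,\qquad WYe=Pe,\qquad\hat\mu=0.1P,\qquad\sigma=(1+s)e,\qquad A=-I .$$

Up to the order of the coordinates,

$$N=\begin{bmatrix}1+k&2\\2&1+1/k\end{bmatrix},\qquad\lambda_{\min}(N)\ge\frac{\det N}{\operatorname{tr}N}=\Big(\frac{k-1}{k+1}\Big)^2\ge\frac49 . \tag{11}$$

Eliminating $\Delta w$ and $\Delta y$ from (3) leaves a system with matrix $N$, so (3) has a unique solution. Substitution shows that it is given by $\Delta w=\Delta x$, $\Delta y=(\Delta x_2,\Delta x_1)$ and

$$\Delta a+\Delta b=-(1+s),\qquad\frac{\Delta a}{a}+\frac{\Delta b}{b}=-0.9 .$$

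Thus $\Delta b/b=-(1+0.1a+b)/(b-a)<-1$ and $\Delta a>0$. Consequently,

$$\alpha:=\alpha_{\max}=\frac{0.95\,(b-a)}{1+0.1a+b}\in[b/2,\,b].$$

The step preserves the relations $w=x$ and $y=(x_2,x_1)$. Marking new values with a plus sign, the smaller and larger components become $a^+=0.05b$ and $b^+=(1.95-0.9\alpha)a$. Hence

$$b^+\le0.39\,b,\qquad k^+=\frac{39-18\alpha}{k},\qquad0.09P\le P^+\le0.1P. \tag{12}$$

*Induction.* By (12),

$$\big|\ln(k^+/\sqrt{39})\big|\le\big|\ln(k/\sqrt{39})\big|+\alpha .$$

Initially $|\ln(6/\sqrt{39})|<0.05$, and the step sizes taken so far sum to at most $0.006/0.61<0.01$. So $|\ln(k/\sqrt{39})|$ stays below $0.06$, which keeps $k$ in $[5,7]$. The hypotheses on the iterate therefore persist.

It follows that $u^i\to0$ and $\theta_o^i=2(1+s^i)^2\to2$. Assumptions 3.1 and 3.2 hold because the data are polynomial and the segments lie in a bounded set. Assumption 3.3 holds for every $E$, by (11) and $A=-I$.

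*Acceptance.* Each step divides $\theta=\sqrt2P$ by at least ten. So the new pair is outside the filter, whichever iterations have augmented it. Direct calculation gives

$$m_1=-(1+s)^2-0.81P\in[-2,-1],\qquad m_2=-2\theta_o\le-4 .$$

Since $\theta^{1.1}<\theta<b^2<\alpha$, condition (SC) holds. By (12), the barrier function changes by

$$-\alpha\Big(1-\frac\alpha2\Big)(1+s)^2+(P^+-P)+0.1P\ln\frac{P}{P^+}\le-\frac\alpha2\le\eta\alpha m_1 .$$

Also $\theta_o^+=(1-\alpha)^2\theta_o\le\theta_o+\eta\alpha m_2$. Hence (A) holds at every step, and so does (C1). Condition (C2) is trivial.

The first trial point is thus accepted whenever $\alpha\ge\alpha_{\min}$. As $\alpha>\theta$, this always happens if the threshold is at most $\theta$.

If $\alpha<\alpha_{\min}$, the same point is a valid outcome of the restoration phase. Its two Armijo tests require a reduction by the factor $1-2\eta\alpha$. The measure $\frac12\|\rho\|^2$ remains zero, while $\frac12\|WYe-\hat\mu e\|^2$ falls from $0.81P^2$ to $(P^+-0.1P)^2\le10^{-4}P^2$. ∎
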